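# Marginal distributions determine mutual information in generic linear systems with non-diagonal noise and switching temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical dependencies are normally measured by observing several variables at once. We show that a shared environment can make this unnecessary. We consider $N\ge2$ degrees of freedom with constant linear interactions and non-diagonal noise, whose common temperature follows an unobserved Markov chain with $S\ge2$ states. No timescale separation is assumed. We prove that, for almost all parameters, the stationary distribution of a *single* degree of freedom determines $N$, $S$, all temperatures and switching rates, and the drift and noise matrices, up to units, labels, and a linear change of the unobserved coordinates. Uniqueness holds among generic systems of any size, and among all systems that are no larger. As a consequence, two marginal distributions generically fix the joint distribution up to a reflection, and hence the mutual information. The $N$ marginals also fix its interference terms. The single-variable result holds within the class of conservative forces as well, but there two marginals generically leave $2^{N-1}$ joint distributions. In the slow- and fast-jump limits, the marginals say nothing about the correlation between the variables. The proof combines the poles of the stationary moments, an integrality argument, and inverse spectral theory.

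## I. Introduction

Molecules in a cell [1], neurons responding to a stimulus [2], and tracers in a heterogeneous medium [3] all interact with one another while sharing a fluctuating environment. Experiments rarely give access to every part of such systems. The environment is usually hidden, many degrees of freedom (DOFs) go unrecorded, and a measurement may destroy the sample. Often the available data are histograms of individual variables, collected separately and with no temporal order.

Information theory offers a way to separate the internal and environmental sources of dependence. Nicoletti and Busiello showed that the mutual information (MI) of linear systems with a switching diffusivity splits into these two contributions in suitable limits [4], and that non-linear interactions add an interference term [5]. Marchetti, Busiello and Nicoletti identified non-diagonal noise as a further source of interference [6]. These decompositions are derived under timescale separation. They also start from a known model, whose mechanisms are turned off one at a time. It is therefore natural to ask which observations determine their terms.

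Existing answers mostly rely on trajectories or on joint statistics. Time series give access to information rates [7] and, for generic deterministic systems, to hidden coordinates [8]. Stationary covariances identify linear drifts under restrictions on the interaction graph [9], in some cases with latent variables [10]. Joint cumulants generically identify the drift of a connected network with independent non-Gaussian noises [11], and joint densities can identify structured non-linear forces [12,13]. Closest to our setting, snapshots of two reporters constrain their hidden input [14], and the distribution of one mRNA species identifies some kinetic parameters of a multistate promoter [15,16]. To our knowledge, none of these results recovers a hidden network and its environment from one scalar distribution.

Here, we prove that this recovery is generically possible for the switching-temperature model of Refs. [4,6], with any finite number of DOFs and environmental states. We first state the result for a single DOF. We then deduce that marginal distributions determine the MI, and describe the finite ambiguity that remains for conservative forces. Finally, we apply the results to the information interference generated by anisotropic noise and by hydrodynamic couplings. The main proofs are given in the Appendices.

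## II. Stochastic systems with hidden variables and switching temperatures

We consider the stationary solution $\mathbf x=(x_1,\dots,x_N)^T$ of

$$
\dot{\mathbf x}=-A\,\mathbf x+\sqrt{2T_{i(t)}}\;b\,\boldsymbol\xi(t), \tag{1}
$$

where $\boldsymbol\xi$ is a vector of independent unit white noises. The eigenvalues of the constant matrix $A$ have positive real parts, and $B=bb^T$ is positive definite. The environment $i(t)\in\{1,\dots,S\}$ is an irreducible Markov chain, independent of $\boldsymbol\xi$, that sets the temperature $T_i>0$. Its rate from $j$ to $i$ is $W_{ij}$, with $W_{jj}=-\sum_{i\ne j}W_{ij}$, and its stationary distribution is $\pi$.

Throughout, a *system* is a model of this form. It is *conservative* if $A=BK$ with $K$ symmetric, so that $B$ acts as a mobility and the force $-K\mathbf x$ derives from a potential.

### A. Normal modes and generic systems

Suppose that we observe $x_1$. If $A$ has distinct eigenvalues $\lambda_a$ and every eigenvector has a non-zero first component, we can write

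$$
A=R\,\mathrm{diag}(\lambda)\,R^{-1},\qquad R_{1a}=1,\qquad C=R^{-1}BR^{-T}. \tag{2}
$$

We call $(\lambda,C,T,W)$ the *modal parameters* for $x_1$. Both $\lambda$ and $C$ may be complex, and $C$ is diagonal exactly when the system is conservative. Given the history of the environment, $\mathbf x$ is a centered Gaussian process with covariance

$$
\langle x_\mu(t)x_\nu(t')\rangle_{\rm env}=2\sum_{a,b}R_{\mu a}R_{\nu b}C_{ab}\int_{-\infty}^{\min(t,t')}T_{i(s)}\,e^{-\lambda_a(t-s)-\lambda_b(t'-s)}\,ds. \tag{3}
$$

Thus the modal parameters fix the law of the whole trajectory $x_1(t)$. Two systems with the same modal parameters differ by the change of coordinates $R'R^{-1}$, which leaves $x_1$ unchanged.

A stationary distribution cannot reveal the units of time and temperature. We call two systems *equivalent* if $N'=N$, $S'=S$ and, after relabeling modes and states,

$$
\lambda'=c\lambda,\qquad W'=cW,\qquad T'=\beta T,\qquad C'=(c/\beta)\,C \tag{4}
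$$

for some $c,\beta>0$.

**Definition.** Fix the units by $\sum_{i\ne j}W_{ij}=1$ and $\sum_iT_i=1$. The *free parameters* are the remaining rates and temperatures, the $\lambda_a$, and the $C_{ab}$ with $a\le b$. For a conservative system we keep only the diagonal entries of $C$. A system with $N,S\ge2$ is *generic* for $x_1$ if it admits the representation (2) and its free parameters are algebraically independent over $\mathbb Q$.

Lebesgue-almost every system is generic for all its coordinates, and so is almost every conservative system. Indeed, the entries of $(A,B,T,W)$ are algebraically independent outside a null set, and then (2) exists. The matrices $A$ and $B$ are rational functions of $\lambda$, $C$ and the $N^2-N$ free entries of $R$. These are exactly as many as the independent entries of $(A,B)$, so they inherit algebraic independence. The same count applies to $(K,B)$ in the conservative case.

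### B. Slow- and fast-jump limits

Let $\Sigma$ solve $A\Sigma+\Sigma A^T=2B$. For fast jumps, the marginal distribution of $x_\mu$ is $\mathcal N(0,\langle T\rangle\Sigma_{\mu\mu})$. For slow jumps, it is $\sum_i\pi_i\,\mathcal N(0,T_i\Sigma_{\mu\mu})$ [4,6]. Neither depends on the off-diagonal entries of $\Sigma$. In both limits, the marginals are therefore compatible with every value of the internal MI,

$$
I_{\rm int}=-\frac12\log\Big(1-\frac{\Sigma_{12}^2}{\Sigma_{11}\Sigma_{22}}\Big). \tag{5}
$$

### C. Finite switching rates

The situation between the two limits is very different.

**Theorem 1.** *Two systems that are generic for $x_1$, of any sizes $(N,S)$ and $(N',S')$, have the same stationary distribution of $x_1$ if and only if they are equivalent.*

One histogram thus determines the number of hidden DOFs, their relaxation rates and oscillation frequencies, and the whole rate matrix of the environment, up to the unit of time. By Eq. (3), it also determines every multi-time statistic of $x_1$ in that unit.

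If the second system is no larger than the first, it need not be generic.

**Theorem 2.** *Let a system be generic for $x_1$. Consider any second system with $N'\le N$ and $S'\le S$, assumed conservative if the first one is. There is an order $k_{\max}$, depending only on $N$ and $S$, such that the two systems are equivalent whenever the moments of $x_1$ agree up to order $k_{\max}$. For each size and class, genericity of the first system can be replaced by the condition that its free parameters avoid one algebraic hypersurface.*

The mechanism is already visible for $S=2$. With $\omega=W_{12}+W_{21}$, Eq. (3) gives

$$
\langle x_1^4\rangle-3\langle x_1^2\rangle^2=24\,\mathrm{Var}(T)\sum_{a,b,c,d}\frac{C_{ab}C_{cd}}{(\lambda_a+\lambda_b+\lambda_c+\lambda_d)(\lambda_c+\lambda_d+\omega)} .
$$

Higher moments have poles at infinitely many *resonances* $n\cdot\lambda+\omega_j=0$, where $n$ is a vector of non-negative integers and $-\omega_j$ is an eigenvalue of $W$. These lie outside the physical parameter region. However, an equality of moments at a generic point is an algebraic identity, so it extends to them.

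The proof of Theorem 1 has four steps.

1. The moment generating function is one entry of a matrix series $\Phi$. Its residues at the resonances contain the other entries of the same row (Appendix A).
2. Two systems with the same histogram have the same resonances, which forces their timescales to be proportional (Appendix B).
3. All resonances, and all but finitely many prime numbers, cancel from the denominators of $\Phi'\Phi^{-1}$, apart from a fixed finite set of factors. Since this series is entire, it must be a polynomial (Appendix C).
4. An inverse spectral argument shows that the polynomial is constant and identifies the remaining parameters (Appendix D).

Theorem 2 then follows by counting dimensions (Appendix E).

The ingredients have classical precedents. Residues of one solution that are proportional to another occur for exponential potentials [17] and for conformal blocks [18]. The third step follows the principle behind the rationality criteria of Borel and Dwork [19]. The fourth is a uniqueness argument of Borg type [20].

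## III. Mutual information from marginal distributions

We now suppose that the DOFs in a set $\mathcal O$ are measured one at a time. Only their marginal distributions are known, and all other DOFs stay hidden.

### A. Non-conservative forces reveal the joint statistics

**Theorem 3.** *Let a non-conservative system be generic for each $x_\mu$ with $\mu\in\mathcal O$. Let a second system either be generic for these coordinates, or satisfy $N'\le N$ and $S'\le S$. Suppose that their marginals agree for every $\mu\in\mathcal O$. Then the joint processes $(x_\mu(t))_{\mu\in\mathcal O}$ have the same law, up to the unit of time and reflections $x_\mu\to-x_\mu$. In particular, the stationary MI of every pair in $\mathcal O$ is the same. If $\mathcal O$ contains all DOFs, then, after relabeling the states,*

$$
A'=c\,JAJ,\qquad B'=(c/\beta)\,JBJ,\qquad T'=\beta T,\qquad W'=cW, \tag{6}
$$

*where $J$ is diagonal with entries $\pm1$.*

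*Proof.* We may assume $1\in\mathcal O$. By Theorem 1 or 2, we can rescale and relabel the second system so that both have the same modal parameters for $x_1$.

The modal parameters for another $x_\mu$ are obtained by replacing $C_{ab}$ with $R_{\mu a}R_{\mu b}C_{ab}$. Apply the same theorem to $x_\mu$. The equalities $\sum\lambda'_a=\sum\lambda_a$ and $\sum T'_i=\sum T_i$ force both scale factors in Eq. (4) to be one. The modes cannot be relabeled, since the $\lambda_a$ are distinct. Hence

$$
R'_{\mu a}R'_{\mu b}\,C_{ab}=R_{\mu a}R_{\mu b}\,C_{ab}\qquad\text{for all }a,b. \tag{7}
$$

No $C_{ab}$ vanishes, so row $\mu$ of $R'$ equals row $\mu$ of $R$ up to one overall sign. The claims follow from Eqs. (2) and (3), and from the invariance of the MI under reflections. ∎

The transformations (6) commute with deleting the off-diagonal entries of $A$ or $B$, and they preserve every MI. The $N$ marginals therefore also determine the coupling, anisotropy, environmental and interference terms of Ref. [6], whenever these are defined.

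### B. Conservative forces hide the signs of the modes

For a conservative system, $C$ is diagonal and $R$ is real. Comparing it with the systems allowed by Theorem 1 or 2, we again obtain Eq. (7), which now gives only $R'_{\mu a}=\pm R_{\mu a}$ for each mode separately. Up to a reflection, the marginals of $x_1$ and $x_2$ leave at most $2^{N-1}$ joint distributions.

For almost every conservative system, all of them occur. Changing the signs of some $R_{2a}$ keeps $R$ invertible. Through Eq. (2), it produces another conservative system with the same marginals. It also changes the relative signs of the terms in

$$
\Sigma_{12}=\sum_aR_{2a}\,C_{aa}/\lambda_a ,
$$

and so gives $2^{N-1}$ different values of $I_{\rm int}$. The non-conservative hypothesis of Theorem 3 thus cannot be dropped.

## IV. Information interference from single-particle statistics

### A. Symmetric couplings and anisotropic noise

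We first consider the two-particle model of Ref. [6],

$$
A=\begin{pmatrix}1&-g\\-g&1\end{pmatrix},\qquad B=(D+a)\begin{pmatrix}1&\sigma\\\sigma&1\end{pmatrix},\qquad \sigma=\frac{2\sqrt{aD}}{D+a}\in(0,1),
$$

with $|g|<1$. Its internal MI is the sum of

$$
I_{\rm coup}=-\tfrac12\log(1-g^2),\qquad I_{\rm an}=-\tfrac12\log(1-\sigma^2),\qquad \Xi_{\rm int}=\log(1+g\sigma).
$$

The system is conservative. Its modes $(x_1\pm x_2)/2$ have $\lambda_\pm=1\mp g$ and $C_{\pm\pm}=(D+a)(1\pm\sigma)/2$. With a switching temperature, it is generic for almost all $(g,D,a,T,W)$. The inequality $C_{++}>C_{--}$ fixes the labels of the modes, and

$$
g=\frac{\lambda_--\lambda_+}{\lambda_-+\lambda_+},\qquad \sigma=\frac{C_{++}-C_{--}}{C_{++}+C_{--}}
$$

are invariant under Eq. (4). Within this family, Theorem 2 shows that the histogram of one particle determines all three terms. In particular, it tells us whether the interference is constructive or destructive, although the second particle is never observed.

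### B. Brownian particles in a shared fluid

Next, take two particles with a constant mobility matrix $\mu$, a linear force $-K\mathbf x$ and a switching bath temperature. Then $A=\mu K$ and $B=k_B\mu$. Theorem 3 applies for almost all $(\mu,K,T,W)$, with $K$ not required to be symmetric. The hydrodynamic coupling $\mu_{12}$ is positive, which removes the sign ambiguity in Eq. (6).

The two marginals therefore determine $\mu$ up to a factor, and they determine each $K/(k_BT_i)$. These quantities fix the static interference between the force and the fluid studied in Ref. [6]. Separate position histograms of the two particles thus decide whether the fluid masks or enhances their information.

## V. Discussion

We have shown that a temperature switching at a finite rate writes the dynamics of a generic linear system into the stationary distribution of each of its coordinates. Every jump starts a relaxation of the variance, and a histogram records a superposition of these relaxations. Theorem 1 states that the superposition can be undone. The environment that complicates the interpretation of the MI is thus also what makes the MI recoverable from marginals. This effect is absent in both limits of timescale separation.

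Some restrictions are necessary. If $A$ is a multiple of the identity, the marginals do not depend on the off-diagonal entries of $B$, so a genericity assumption is needed. It also matters that the temperature multiplies the whole noise matrix. An additional constant noise source would add an independent Gaussian vector to $\mathbf x$, whose cross-covariances would not appear in any marginal. Finally, uniqueness cannot extend to all larger systems, since one can always duplicate environmental states or add decoupled DOFs. We have not classified the larger non-generic systems that share a given histogram.

Our results concern exact distributions. We give neither an explicit value of $k_{\max}$ nor an equation for the exceptional hypersurface. We have not estimated the required sample size, which we expect to grow quickly with $N$ and $S$ and near the two limits. These quantitative questions are natural next steps. It would also be interesting to treat non-linear forces and environments that change the drift matrix, where the resonances no longer have the simple form used here.

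## Appendix A: Stationary moments and their resonances

Let $\mathbf y=R^{-1}\mathbf x$, so that $x_1=\sum_ay_a$, and let $m_i(u)=\langle e^{u\cdot\mathbf y}\,1_{i(t)=i}\rangle$. The conditional covariance (3) is bounded. Hence $m$ is entire, and the moments of $x_1$ determine its distribution. Stationarity gives

$$
\mathcal Dm=(q(u)T+W)\,m,\qquad m(0)=\pi, \tag{A1}
$$

where $\mathcal D=\sum_a\lambda_au_a\partial_{u_a}$, $q(u)=u^TCu$ and $T=\mathrm{diag}(T_i)$.

For a generic system, write $W=-U\Omega U^{-1}$ with $\Omega=\mathrm{diag}(\omega_0,\dots,\omega_{S-1})$, $\omega_0=0$ and $Ue_0=\pi$. Then $\mathbf 1^TU=e_0^T$, where $\mathbf 1$ is the vector of ones. Put $V=U^{-1}TU$.

We rescale the units of time and temperature, and the last $S-1$ columns of $U$, by positive numbers that are algebraically independent over the free parameters. The entries of

$$
\theta=(\lambda,\ C,\ \omega_1,\dots,\omega_{S-1},\ V)
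$$

are then algebraically independent, where only the free entries of $C$ are listed. To see this, note that $T$, $W$ and the column factors have transcendence degree $S^2+S-1$ over $\mathbb Q(\lambda,C)$. They are algebraic over the $S^2+S-1$ numbers $(\omega,V)$, because $U^{-1}$ is the matrix of eigenvectors of $V$ normalized by $e_0^TU^{-1}=\mathbf 1^T$.

Define the matrix series $\Phi(u)=I+\sum_n\Phi_nu^n$ by

$$
\mathcal D\Phi+\Omega\Phi-\Phi\Omega=qV\Phi . \tag{A2}
$$

Coefficient by coefficient, this reads

$$
\Phi_n^{jl}=\frac{h_n^{jl}}{d_n^{jl}},\qquad d_n^{jl}=n\cdot\lambda+\omega_j-\omega_l,\qquad h_n^{jl}=[u^n]\,(qV\Phi)^{jl}. \tag{A3}
$$

Only exponents of monomials in $q,q^2,\dots$ occur, and we denote their set by $\mathcal E$. It consists of all non-zero $n\in\mathbb N^N$ with $|n|=\sum_an_a$ even or, in the conservative case, with all entries even. The inverse $\Phi^{-1}$ obeys Eq. (A2) with right-hand side $-q\Phi^{-1}V$, so its recursion has the same denominators.

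If $|d_n^{jl}|\ge c_0|n|$ for some $c_0>0$ and all $n,j,l$, induction gives

$$
\sum_{|n|=2k}\|\Phi_n\|\le c_1^k/k!\qquad(k\ge1), \tag{A4}
$$

and likewise for $\Phi^{-1}$. This holds at the physical parameters, where $\mathrm{Re}\,\lambda_a>0$ and no denominator vanishes.

We write $\Phi(\zeta)$ for the restriction to $u=\sqrt\zeta\,\mathbf 1$, and $\nu_l(\zeta)=\Phi^{0l}(\zeta)$ for the entries of its row $0$. Since $m=U\Phi e_0$,

$$
\nu_0(\zeta)=\langle e^{\sqrt\zeta\,x_1}\rangle .
$$

For $l\ge1$ we have $\nu_l=r_l\zeta+O(\zeta^2)$, with

$$
r_l=V_{0l}\sum_{a,b}\frac{C_{ab}}{\lambda_a+\lambda_b-\omega_l}.
$$

Given a discrete valuation $v$, we call an element *integral* if $v\ge0$ and a *unit* if $v=0$. A series is integral if all its coefficients are. We denote the matrix units by $E_{jl}$.

**Lemma 1.** *Suppose that no $d_n^{jl}$ is zero and that all entries of $\theta$ are integral.*

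*(a) If the only non-unit denominator is $t=d_n^{jl}$, with $j\ne l$, then $h=h_n^{jl}$ is integral and $\Phi=G\,\big(I+(h/t)\,u^nE_{jl}\big)$.*

*(b) If every $d_n^{jl}$ with $j\neq l$ is a unit, then $\Phi=G\Delta$, where $\Delta$ is a diagonal series and $\Delta(0)=I$.*

*In both cases $G$ is integral and $G(0)=I$. In particular, $G^{-1}$ is integral.*

*Proof.* (a) The columns other than $l$ involve only unit denominators, and so does $h$. The series $g=\Phi e_l-(h/t)u^n\Phi e_j$ satisfies

$$
(\mathcal D+\Omega-\omega_l-qV)\,g=-h\,u^n\Phi e_j .
$$

Entry $j$ of its $u^n$ coefficient is zero. Every other non-constant coefficient is obtained from earlier ones, and from the integral right-hand side, by dividing by a unit. Hence $g$, which is column $l$ of $G$, is integral.

(b) Take $\Delta_l=\Phi^{ll}$, so that $G^{ll}=1$. Eq. (A2) gives $\mathcal D\Delta_l=q(VG)^{ll}\Delta_l$. For $j\neq l$ it then gives

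$$
(\mathcal D+\omega_j-\omega_l)\,G^{jl}=q\,(VG)^{jl}-q\,G^{jl}(VG)^{ll}.
$$

Solving this recursively requires only unit denominators. ∎

**Lemma 2.** *Regard $\theta$ as a tuple of indeterminates. Let $j\ge1$, $n\in\mathcal E$ and $|n|=2k$. Then $h_n^{j0}$ does not vanish identically on the hyperplane $n\cdot\lambda+\omega_j=0$. The first coefficient of $\nu_0$ with a pole along this hyperplane is that of $\zeta^{k+1}$.*

*Proof.* Put $t=n\cdot\lambda+\omega_j$. No other denominator is proportional to $t$, so Lemma 1(a) applies to the order of vanishing along $t=0$. It shows that $\nu_0-(h_n^{j0}/t)\,\zeta^k\nu_j$ is regular there. It remains to check that neither $h_n^{j0}$ nor $r_j$ vanishes identically on $t=0$. On this hyperplane $\lambda$, $C$ and $V$ are still free coordinates.

The coefficient of $V_{j0}V_{00}^{k-1}$ in $h_n^{j0}$ is

$$
[u^n]\,\frac{q\,Q^{k-1}}{(k-1)!},\qquad Q(u)=\sum_{a,b}\frac{C_{ab}u_au_b}{\lambda_a+\lambda_b}.
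$$

It is positive when $\lambda$ and the free entries of $C$ are positive. The same is true of $r_j/V_{0j}=\sum_{a,b}C_{ab}/(\lambda_a+\lambda_b+n\cdot\lambda)$. ∎

## Appendix B: Matching the timescales

Equivalent systems have the same distribution of $x_1$, by Eq. (3). In Appendices B–D we prove the converse. We therefore assume that two generic systems satisfy $\nu_0=\nu_0'$.

We use the local form of the fundamental theorem of projective geometry [21]: for $N\ge2$, a biholomorphism between connected open subsets of $\mathbb C^N$ that maps pieces of complex lines into lines is a projective transformation.

**Lemma 3.** *We have $N'=N$ and $S'=S$. After relabeling, $(\lambda',\omega')=c\,(\lambda,\omega)$ with $c=\mathrm{tr}A'/\mathrm{tr}A$.*

*Proof.* Take the smallest algebraic set defined over $\mathbb Q$ that contains $(\theta,\theta')$, and an irreducible complex component through this point. On this component $\nu_0=\nu_0'$, coefficient by coefficient. By genericity, its projections to the $\theta$-space and to the $\theta'$-space are dominant.

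Let $X$ be a smooth, dense, Zariski-open subset on which both projections are submersions. We also require that $\lambda_a$, $\lambda'_a$, $\omega_j$ and $\omega'_l$ vanish nowhere on $X$, for $j,l\ge1$. It suffices to prove the lemma as an identity on $X$.

Let $X_{n,j}=\{n\cdot\lambda+\omega_j=0\}$ and $X'_{n',l}=\{n'\cdot\lambda'+\omega'_l=0\}$ be the resonant subsets of $X$. For $j\ge1$, the set $X_{n,j}$ is non-empty for all but finitely many $n\in\mathcal E$. Since the projection is a submersion, Lemma 2 applies along each of its components. The coefficients of $\nu'_0$ have poles only along the sets $X'_{n',l}$. Comparing poles, and the orders at which they first appear, we obtain:

> (∗) For $j\ge1$ and $n\in\mathcal E$, each component of $X_{n,j}$ is a component of some $X'_{n',l}$, with $n'\in\mathcal E'$ and $l\ge0$. If $l\ge1$, then $|n'|=|n|$. The same holds with the two systems exchanged.

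*Step 1: the timescales are projectively related.* Fix $j\ge1$. Since $\mathcal E$ is Zariski dense in $\mathbb C^N$, some index $l$ occurs in (∗) for a Zariski-dense set of $n$. Define

$$
w=\lambda/\omega_j,\qquad w'=\begin{cases}\lambda'/\omega'_l,& l\ge1,\\ (\lambda'_a/\lambda'_1)_{a\ge2},& l=0.\end{cases}
$$

Both maps are submersions on $X$.

The variety $\mathcal I=\{(\xi,n)\in X\times\mathbb C^N:\ n\cdot w(\xi)=-1\}$ is an affine bundle over $X$, and so it is irreducible. Its non-empty fibers over $n$ are smooth hypersurfaces of $X$. Let $\mathcal J\subset\mathcal I$ be the set of points at which the constant $1$ and the components of $w'$ are linearly dependent on the germ of the fiber. This is a rank condition on their iterated derivatives along the fibers, so $\mathcal J$ is Zariski closed.

By (∗), $\mathcal J$ has fibers of dimension $\dim X-1$ over a Zariski-dense set of $n$. Therefore $\dim\mathcal J=\dim X-1+N$, and $\mathcal J=\mathcal I$.

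It follows that, whenever $n\cdot w(\xi)=-1$, the covector $n\cdot dw$ lies in the span of the $dw'_a$ at $\xi$. These vectors $n$ span $\mathbb C^N$, so $w'$ has at least $N$ components. Thus $N\le N'$, with strict inequality if $l=0$. By symmetry $N=N'$, and hence $l\ge1$.

Locally we now have $w'=F(w)$ with $F$ biholomorphic. Since $\mathcal J=\mathcal I$, the map $F$ sends germs of hyperplanes that miss the origin into hyperplanes. Taking intersections, and then limits, it sends lines into lines. So $F$ is projective. There is therefore a constant invertible matrix $M$ such that $(\lambda',\omega'_l)^T$ is proportional to $M(\lambda,\omega_j)^T$ throughout $X$.

*Step 2: the projective map is a permutation.* Write $(n,1)M^{-1}=(\alpha(n),\alpha_0(n))$, where $\alpha$ and $\alpha_0$ are affine in $n$. Then

$$
X_{n,j}=\{\alpha(n)\cdot\lambda'+\alpha_0(n)\,\omega'_l=0\}.
$$

By (∗), for all but finitely many $n\in\mathcal E$ with $\alpha_0(n)\ne0$, the vector $\alpha(n)/\alpha_0(n)$ lies in $\mathcal E'$ and has sum $|n|$. By Zariski density,

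$$
\sum_a\alpha_a(n)=\alpha_0(n)\sum_an_a
$$

holds identically. The left-hand side is affine, so $\alpha_0$ is constant. We normalize it to $1$.

Now $\alpha$ is an affine bijection that preserves $|n|$. By (∗), applied in both directions, it maps $\{n\in\mathcal E:|n|=2k\}$ onto $\{n'\in\mathcal E':|n'|=2k\}$ for all large $k$. It thus permutes the vertices $2k\,e_a$ of their convex hulls. The same permutation occurs for two different values of $k$, so $\alpha$ is a permutation of the coordinates.

After relabeling the modes, $(\lambda',\omega'_l)=c\,(\lambda,\omega_j)$ with $c=\sum\lambda'_a/\sum\lambda_a$. This factor does not depend on $j$. Hence every $c\,\omega_j$ is one of the $\omega'_l$, and the reverse inclusion follows by symmetry. ∎

## Appendix C: Cancellation of the denominators

We rescale time in the second system so that $\lambda'=\lambda$ and $\omega'=\omega$. The two series $\Phi$ and $\Phi'$ now have the same denominators $d_n^{jl}$.

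Let $L=\mathbb Q(\theta,C',V')$. Complete $\theta$ to a transcendence basis $z$ of $L$, so that $L$ is a finite extension of $\mathbb Q(z)$. A *place* will be a discrete valuation of $L$ lying over an irreducible element of $\mathbb Z[z]$. Such an element is either a non-constant polynomial or a prime number. Every non-zero element of $L$ is a unit at all but finitely many places.

For $j\ne l$, the denominator $d_n^{jl}$ is irreducible in $\mathbb Z[z]$ and divides no other denominator. Consequently, at each place where the parameters of both systems are integral, one of the two cases of Lemma 1 applies, and it is the same case for both.

**Lemma 4.** *The last $S-1$ columns of $U'$ can be rescaled by elements of $L$ so that $\nu'_l=\nu_l$ for every $l$.*

*Proof.* Fix $j\ge1$ and consider a place over $t=n\cdot\lambda+\omega_j$, with $n\in\mathcal E$. For all but finitely many $n$, the parameters are integral and $r_j$ is a unit. By Lemma 2, $h=h_n^{j0}$ is a unit too. Multiply $\nu_0=\nu'_0$ by $t$ and use Lemma 1(a). Modulo the maximal ideal of the place,

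$$
h\,\nu_j\equiv h'\,\nu'_j .
$$

The leading coefficients give $h'r'_j\equiv hr_j\not\equiv0$, and hence $r'_j\nu_j\equiv r_j\nu'_j$.

Each coefficient of $r'_j\nu_j-r_j\nu'_j$ is an element of $L$ that does not depend on $n$. It has positive valuation at infinitely many places, so it is zero. Multiplying column $j$ of $U'$ by $r_j/r'_j$ multiplies $\nu'_j$ by the same factor and leaves the other $\nu'_l$ unchanged. ∎

From now on we use this normalization, and we set

$$
P(\zeta)=\Phi'(\zeta)\,\Phi(\zeta)^{-1}=\sum_{k\ge0}P_k\zeta^k,\qquad e_0^TP(\zeta)=e_0^T. \tag{C1}
$$

**Lemma 5.** *$P(\zeta)$ is a polynomial.*

*Proof.* Call a place *good* if the parameters of both systems are integral and all $r_l$ are units. All but finitely many places are good.

*Step 1: $P$ is integral at every good place.* In case (a) of Lemma 1, put $|n|=2k$. The equalities $\nu_l=\nu'_l$ and $\nu_j=\nu'_j$ give

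$$
\frac{h'-h}{t}\,\zeta^k\,\nu_j=G^{0l}(\zeta)-G'^{\,0l}(\zeta).
$$

The right-hand side is integral, and the leading coefficient of $\nu_j$ is a unit. Hence $(h'-h)/t$ is integral, and so is

$$
P=G'\Big(I+\frac{h'-h}{t}\,\zeta^kE_{jl}\Big)G^{-1}.
$$

In case (b), the equality $\nu_l=\nu'_l$ gives $\Delta'_l(\zeta)/\Delta_l(\zeta)=G^{0l}(\zeta)/G'^{\,0l}(\zeta)$. The two series on the right are integral. They have the same leading term, namely $1$ or $r_l\zeta$, whose coefficient is a unit. Their ratio is therefore integral, and so is $P=G'\Delta'\Delta^{-1}G^{-1}$. Case (b) includes all good places over prime numbers.

*Step 2: the remaining denominators grow at most exponentially.* By Eq. (A3), each entry of the coefficient of $\zeta^k$ in $\Phi'$ or $\Phi^{-1}$ is a sum of products. Each product consists, up to sign, of $k$ coefficients of $q'V'$ or $qV$, divided by $k$ denominators with $|n|=2,4,\dots,2k$. We bound these denominators in three cases.

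- Over an irreducible polynomial $t$, each has valuation at most $v(t)$.
- Over a prime $p$, the denominators with $j\ne l$ are units, while $v(n\cdot\lambda)=v(\gcd n)\le v(|n|)$. Their product has valuation at most $v(2^kk!)\le2k\,v(p)$.
- For the valuations of $L$ over $-\deg$ on $\mathbb Q(z)$, each has negative valuation.

Thus $v(P_k)\ge-c_vk$, entry by entry, for each of the finitely many bad places and valuations over $-\deg$.

Let $\gamma$ be an entry of $P_k$, with $k\ge1$. By Steps 1 and 2, there are a non-zero $f\in\mathbb Z[z]$ and a constant $c_2$, both independent of $k$, such that

$$
F_\gamma=f^{\,k}\,\mathrm{Norm}_{L/\mathbb Q(z)}(\gamma)\in\mathbb Z[z],\qquad \deg F_\gamma\le c_2k .
$$

*Step 3: the coefficients decay factorially.* Choose a small closed polydisc in the complex $z$-space on which $\mathrm{Re}\,\lambda_a>1$ and $|\omega_j|<1/2$. Choose it also so that the conjugates of a primitive element of $L/\mathbb Q(z)$, and of all the parameters, are holomorphic and bounded there.

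On this polydisc $|d_n^{jl}|\ge|n|/2$. So Eq. (A4) holds uniformly for every conjugate of $\Phi'$ and of $\Phi^{-1}$. It follows that $|F_\gamma|\le c_3^k/k!$ on the polydisc.

By the Cauchy estimates and re-expansion at the origin, the coefficients of a polynomial of degree at most $c_2k$ are bounded by $c_4^k$ times its maximum on a fixed polydisc. For large $k$, the integer coefficients of $F_\gamma$ are therefore smaller than one in absolute value. Hence $F_\gamma=0$, and $\gamma=0$. ∎

## Appendix D: Reconstruction of the environment and of the noise

We return to the physical parameter values, and use two classical results.

- *Birkhoff–Langer asymptotics* [22]. Let $T$ be diagonal with distinct real entries, and let $H(\eta)$ be smooth on a compact interval. For large $|\zeta|$ in each closed half-plane $\pm\mathrm{Re}\,\zeta\ge0$, the equation $\partial_\eta\Psi=(\zeta T+H)\Psi$ has a fundamental matrix $Y(\zeta,\eta)\,e^{\zeta T\eta}$, with $Y$ and $Y^{-1}$ uniformly bounded.
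- *Phragmén–Lindelöf principle* [23]. An entire function of zero exponential type that is $O(|\zeta|^d)$ on a line is a polynomial of degree at most $d$.

Consider the kernel

$$
\kappa(s)=\big(e^{-As}Be^{-A^Ts}\big)_{11}=\sum_{a,b}C_{ab}\,e^{-(\lambda_a+\lambda_b)s}>0 .
$$

By choosing the units of temperature, which does not affect $\Phi$ or $\Phi'$, we may assume $\int_0^\infty\kappa\,ds=\int_0^\infty\kappa'\,ds=1$. As before, primes refer to the second system.

By Eq. (A2), the matrix

$$
\Psi=U\,\Phi\big(\sqrt\zeta\,e^{-\lambda_1s},\dots,\sqrt\zeta\,e^{-\lambda_Ns}\big)\,e^{\Omega s}
$$

solves $-\partial_s\Psi=(\zeta\kappa(s)T+W)\Psi$. In the variable $\eta=\int_s^\infty\kappa\in(0,1]$, this becomes

$$
\partial_\eta\Psi=\big(\zeta T+\rho(\eta)W\big)\Psi,\qquad \rho(\eta)=1/\kappa(s(\eta)).
$$

By Eq. (A4), $\Psi$ and $\Psi^{-1}$ are entire in $\zeta$, and their exponential types tend to zero as $\eta\to0$.

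Define $\Psi'$ in the same way, with its own change of variable, and put $Z(\zeta,\eta)=\Psi'\Psi^{-1}$. By Lemma 5, $Z(\zeta,1)=U'P(\zeta)U^{-1}$ is a polynomial. Let $d$ be its degree. Eq. (C1) gives

$$
\mathbf 1^TZ(\zeta,1)=\mathbf 1^T. \tag{D1}
$$

*Step 1: $Z$ is a polynomial in $\zeta$ for every $\eta$.* Fix $0<\eta_0<\eta\le1$, and apply the Birkhoff–Langer theorem to both systems on $[\eta_0,1]$. For large $|\zeta|$,

$$
Z=Y'\,e^{\zeta T'\eta}\,\Gamma(\zeta)\,e^{-\zeta T\eta}\,Y^{-1},
$$

with $\Gamma$ independent of $\eta$. The entries of $e^{\zeta T'\eta}\,\Gamma\,e^{-\zeta T\eta}$ have moduli $|\Gamma_{ij}|\,e^{(T'_i-T_j)\eta\,\mathrm{Re}\,\zeta}$. These are monotone in $\eta$, so

$$
\|Z(\zeta,\eta)\|\le c(\eta_0)\,\big(\|Z(\zeta,\eta_0)\|+\|Z(\zeta,1)\|\big).
$$

Since $\eta_0$ is arbitrary, $Z(\cdot,\eta)$ has zero exponential type. For imaginary $\zeta$ the moduli do not depend on $\eta$, so there $\|Z(\zeta,\eta)\|=O(|\zeta|^d)$. By the Phragmén–Lindelöf principle, $Z=\sum_{k\le d}Z_k(\eta)\,\zeta^k$.

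*Step 2: the polynomial is constant.* We have

$$
\partial_\eta Z=\zeta\,(T'Z-ZT)+\rho'W'Z-\rho\,ZW. \tag{D2}
$$

The terms of order $\zeta^{d+1}$ give $T'Z_d=Z_dT$. The temperatures of each system are distinct, so every row and column of $Z_d$ has at most one non-zero entry. Since $Z_d(1)\neq0$, it follows that $\mathbf 1^TZ_d(1)\neq0$. Eq. (D1) then forces $d=0$.

Thus $Z=Z_0(\eta)$ is invertible and conjugates $T$ to $T'$. After relabeling the states, $T'=T$ and $Z$ is diagonal. By Eq. (D1), $Z=I$ at $\eta=1$.

*Step 3: the parameters agree.* The off-diagonal entries of Eq. (D2) now read

$$
\rho'\,W'_{ij}\,Z_{jj}=\rho\,W_{ij}\,Z_{ii}. \tag{D3}
$$

At $\eta=1$, this shows that $W'$ is proportional to $W$. Their traces agree because $\omega'=\omega$, so $W'=W$. All rates of a generic system are positive. Multiplying Eq. (D3) for $(i,j)$ and for $(j,i)$ therefore gives $\rho'=\rho$.

Since $s(\eta)=\int_\eta^1\rho$, we obtain $\kappa'=\kappa$. The exponents $\lambda_a+\lambda_b$ with $a\le b$ are distinct, so $C'=C$. Undoing the changes of units gives Eq. (4), and Theorem 1 is proved. ∎

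## Appendix E: Non-generic alternatives and finitely many moments

We now prove Theorem 2. We first need parameters that make sense for an arbitrary system with $S\ge2$. Fix the units as in Section II A, and let $N_0\le N$ be the dimension of the span of the row vectors $e_1^TA^r$.

The variables $e_1^TA^r\mathbf x$, with $0\le r<N_0$, obey a closed equation of the form (1). Its drift is a companion matrix with $N_0$ free entries, and its noise matrix has $N_0(N_0+1)/2$ free entries. Together with the temperatures and rates, these form a real tuple $\vartheta$ of length

$$
\delta=\tfrac12N_0(N_0+3)+S^2-2 .
$$

For a conservative system, $\kappa(s)=\sum_{a\le N_0}C_{aa}e^{-2\lambda_as}$. We then use $(\lambda_a,C_{aa})$ in place of the two matrices, so that $\delta=2N_0+S^2-2$. When $N_0=N\geq2$, a system is generic in the corresponding class exactly when $\vartheta$ is algebraically independent. This is because the companion and modal coordinates are related by the Vandermonde matrix of $\lambda$.

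The moments of $x_1$ are rational functions of $\vartheta$ over $\mathbb Q$, with denominators that vanish at no physical point. Indeed, $\pi$ is given by the matrix-tree formula. Each further order of the moment equations then requires inverting a matrix with eigenvalues $n\cdot\lambda+\omega_j$, and these have positive real parts.

*Step 1: the moments of a generic system have transcendence degree $\delta$.* Suppose that the degree is $r<\delta$. Choose $r$ algebraically independent moments, and complete them with $\delta-r$ entries of $\vartheta$ to local coordinates near the given point. Every other moment is algebraic over the chosen ones, so locally it does not depend on the added coordinates.

Move the added coordinates to nearby values that are algebraically independent over the chosen moments. This produces infinitely many generic systems with the same distribution of $x_1$. In fixed units, Theorem 1 allows only finitely many, which is a contradiction.

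*Step 2: the second system is generic.* Suppose that all its moments agree with those of the first. It cannot have $S'=1$, since the moments of a centered Gaussian have transcendence degree at most one. Its moments therefore lie in $\mathbb Q(\vartheta')$, where $\vartheta'$ is the tuple of the same class and has length $\delta'\le\delta$.

By Step 1, $\delta'=\delta$ and $\vartheta'$ is algebraically independent. Hence $N'_0=N'=N$, $S'=S$, and the second system is generic. Theorem 1 now gives the equivalence.

*Step 3: finitely many moments suffice.* For each of the finitely many sizes involved, clear the denominators in the differences between corresponding moments. By the Hilbert basis theorem, finitely many of the resulting polynomials in $(\vartheta,\vartheta')$ generate the ideal of all of them. The denominators never vanish at physical points, so agreement up to some order $k_{\max}(N,S)$ implies agreement at every order.

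*Step 4: the exceptions lie in a hypersurface.* Consider the tuples $\vartheta$ that share their first $k_{\max}$ moments with an allowed second system that is not a relabeling. By the Tarski–Seidenberg theorem, they form a semialgebraic set. It contains no generic point, so it has empty interior and lies in an algebraic hypersurface. This proves Theorem 2. ∎

## References

[1] A. Hilfinger and J. Paulsson, Proc. Natl. Acad. Sci. USA **108**, 12167 (2011).

[2] U. Ferrari, S. Deny, M. Chalk, G. Tkačik, O. Marre, and T. Mora, Phys. Rev. E **98**, 042410 (2018).

[3] A. V. Chechkin, F. Seno, R. Metzler, and I. M. Sokolov, Phys. Rev. X **7**, 021002 (2017).

[4] G. Nicoletti and D. M. Busiello, Phys. Rev. Lett. **127**, 228301 (2021).

[5] G. Nicoletti and D. M. Busiello, Phys. Rev. E **106**, 014153 (2022).

[6] A. Marchetti, D. M. Busiello, and G. Nicoletti, *Emergence of information interference in stochastic systems with non-diagonal noise and switching environments*, arXiv:2605.13556.

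[7] A. Raiola, G. Nicoletti, and D. M. Busiello, *Resolving the backbone of multiscale interactions through mutual information rates*, arXiv:2611.12554.

[8] F. Takens, in *Dynamical Systems and Turbulence*, Lecture Notes in Math. **898**, 366 (1981).

[9] P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen, *Identifiability in continuous Lyapunov models*, arXiv:2209.03835.

[10] A. L. Garcez Vicente and S. Salehkaleybar, *Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables*, arXiv:2610.31310.

[11] C. O. Recke and N. R. Hansen, *Identifiability and estimation in continuous Lyapunov models*, arXiv:2603.17142.

[12] R. Schwank and M. Drton, *Non-parametric recovery of causal diffusion mechanisms from steady-state observations*, arXiv:2606.30467.

[13] E. Aghion and N. Leibovich, *Quantifying coupled dynamics in phase-space from state distribution snapshots*, arXiv:2507.18648.

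[14] E. Joly-Smith, Z. J. Wang, and A. Hilfinger, *Inferring gene regulation dynamics from static snapshots of gene expression variability*, arXiv:2109.00392.

[15] U. Herbach, SIAM J. Appl. Math. **79**, 1007 (2019).

[16] W. Lippitt, S. Sethuraman, and X. Tang, *Stationarity and inference in multistate promoter models of stochastic gene expression via stick-breaking measures*, arXiv:2108.10896.

[17] M. G. Gasymov, Funct. Anal. Appl. **14**, 11 (1980).

[18] Al. B. Zamolodchikov, Commun. Math. Phys. **96**, 419 (1984).

[19] É. Borel, Bull. Sci. Math. **18**, 22 (1894); B. Dwork, Amer. J. Math. **82**, 631 (1960).

[20] G. Borg, Acta Math. **78**, 1 (1946); M. M. Malamud, Trans. Moscow Math. Soc. **60**, 173 (1999).

[21] B. Shiffman, Enseign. Math. **41**, 201 (1995).

[22] G. D. Birkhoff and R. E. Langer, Proc. Amer. Acad. Arts Sci. **58**, 51 (1923).

[23] R. P. Boas, *Entire Functions* (Academic Press, New York, 1954), Ch. 6.
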